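# Generic MPEC-LICQ and an Unconditional Error Bound in Bilevel Hyperparameter Optimization for Nonlinear Support Vector Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Tuning the parameters $C$ and $\gamma$ of a Gaussian-kernel support vector machine (SVM) by cross validation leads to a mathematical program with equilibrium constraints (MPEC). Coniglio, Dunn, Li and Zemkoho proved that a sign-restricted Mangasarian–Fromovitz condition holds at all of its feasible points, and they expected the much stronger MPEC-LICQ to fail at most of them. We determine where the MPEC-LICQ holds for almost every data set, in any dimension and for any number of folds. Under their standing assumption on support vectors, it holds at every feasible point with $C,\gamma>0$, with exactly two exceptions: some split has no free support vector, or two splits have the same solution and a common biactive index. The proof uses a Schanuel-type theorem of Bays, Kirby and Wilkie. For arbitrary data, we prove a Lipschitz error bound at every feasible point with $\gamma>0$. At such points, local minimizers are M-stationary and limits of the Scholtes relaxation method are C-stationary, although the usual Mangasarian–Fromovitz conditions may fail.

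**Keywords:** support vector classification, bilevel optimization, equilibrium constraints, constraint qualifications, error bounds, genericity, Scholtes relaxation method

## 1 Introduction

Cross validation for an SVM is a bilevel problem. The leader chooses the hyperparameters, and one follower per split trains a classifier. Replacing each training problem by its Karush–Kuhn–Tucker (KKT) system gives an MPEC (Kunapuli et al., 2008; Li et al., 2022). Optimality conditions and convergence results for this MPEC depend on the constraint qualifications it satisfies.

Coniglio et al. (2023) developed the model for the Gaussian kernel. Their main result, Theorem 20, states that an MPEC Mangasarian–Fromovitz constraint qualification (MPEC-MFCQ) holds at every feasible point. The property proved there excludes vanishing combinations of active gradients in which *all* coefficients are nonnegative, including those of equality constraints. This is weaker than the standard MPEC-MFCQ of Scheel and Scholtes (2000). For the MPEC linear independence constraint qualification (MPEC-LICQ), they give pointwise rank tests and argue that failure should be the usual case.

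Ward et al. (2025) separated a tightened and a relaxed MPEC-MFCQ. They proved convergence of the Scholtes method under the relaxed one, and verified it for nonlinear SVMs under an additional assumption. Li et al. (2025) showed that an error bound is automatic for the linear-kernel model, whose constraint functions are affine. Li and Li (2026) give error bounds for SVM training with fixed hyperparameters. These two results do not cover a variable kernel parameter.

Genericity results are known for general MPECs (Scholtes and Stöhr, 2001) and for KKT reformulations (Bouza Allende and Still, 2013). They perturb the defining functions, which destroys the SVM structure. Moreover, a regular lower level does not guarantee the MPEC-LICQ (Hatz et al., 2013). Jiang et al. (2026) show that lower-level regularity is prevalent at almost every value of the leader's variable, but not at every value.

### 1.1 Aim and scope of the paper

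Optimal hyperparameters may lie exactly where an active set changes, so a statement about almost every $(C,\gamma)$ would not be enough. We therefore ask:

> *What is the strongest constraint qualification that holds simultaneously for all positive hyperparameter values, either for every data set or after perturbing only the data points?*

### 1.2 Main contributions of the paper

1. **MPEC-LICQ for almost all data (Theorem 8).** Under the standing assumption of Coniglio et al. (2023), we strengthen the conclusion of their Theorem 20 to the MPEC-LICQ for $C,\gamma>0$. There are two combinatorial exceptions, and in both the MPEC-LICQ does fail. No rank condition remains to be checked.

2. **An error bound for all data (Theorem 5).** It holds at every feasible point with $\gamma>0$, even with repeated data points or a nonunique bias. The restriction $\gamma>0$ cannot be removed.

3. **The exact range of the Mangasarian–Fromovitz conditions (Theorem 3).** For distinct data points, we characterize the generalized and the relaxed MPEC-MFCQ. Both can fail on an open set of data and hyperparameters.

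4. **The Scholtes method without a constraint qualification (Theorem 10).** Every limit point with $\gamma>0$ is C-stationary.

### 1.3 Structure of the paper

Section 2 states the problem. Sections 3 and 4 treat the MPEC-MFCQ and the MPEC-LICQ, Section 5 treats the Scholtes method, and Section 6 concludes. The longer proofs are in the appendices.

## 2 Mathematical Formulation of the Problem

We write $[N]=\{1,\dots,N\}$, $\mathbf e$ for an all-one vector, and $e_j$ for a unit vector. The $j$th entry of a vector $x$ is $x_j$ or $x(j)$.

### 2.1 Cross validation and the MPEC reformulation

The data are $X=(X_1,\dots,X_N)\in(\mathbb R^l)^N$, with labels $y\in\{-1,1\}^N$. The validation folds $V_1,\dots,V_k\subset[N]$ are pairwise disjoint. Split $i$ is trained on $T_i=[N]\setminus V_i$, which is always assumed to contain both labels. Let $y^{(i)}$ be the restriction of $y$ to $T_i$, and put
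$$
K(\gamma)_{jr}=e^{-\gamma\|X_j-X_r\|^2},\qquad Q^i(\gamma)=\big(y_jy_rK(\gamma)_{jr}\big)_{j,r\in T_i}.
$$
The matrix $Q$ is block diagonal with blocks $Q^i$. We write $K'$ and $Q'$ for derivatives in $\gamma$.

Split $i$ minimizes $\frac12\alpha^{(i)\top}Q^i(\gamma)\alpha^{(i)}-\mathbf e^\top\alpha^{(i)}$ subject to $0\le\alpha^{(i)}\le C\mathbf e$ and $y^{(i)\top}\alpha^{(i)}=0$. For $v=(C,\gamma,\alpha,\sigma,u)$, define
$$
\theta^{(i)}(v)=Q^i(\gamma)\alpha^{(i)}-\mathbf e+\sigma^{(i)}+u_iy^{(i)},\qquad h_i(v)=y^{(i)\top}\alpha^{(i)}.
$$
The reformulation of Coniglio et al. (2023) is
$$
\min_v f(v)\quad\text{s.t.}\quad \gamma\ge0,\quad h(v)=0,\quad 0\le\theta(v)\perp\alpha\ge0,\quad 0\le C\mathbf e-\alpha\perp\sigma\ge0. \tag{MPEC-BHO}
$$
We denote its feasible set by $\mathcal F$. The objective $f$ is any continuously differentiable function, such as a smoothed validation loss.

Consider a feasible point with $C>0$. Define $\beta_i,\psi_i\in\mathbb R^N$ by
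$$
\beta_i(j)=\begin{cases}y_j\alpha^{(i)}_j/C,&j\in T_i,\\0,&j\in V_i,\end{cases}\qquad \psi_i=CK(\gamma)\beta_i+u_i\mathbf e .
$$
Thus $\operatorname{supp}\beta_i$ is the set of support vectors of split $i$, $u_i$ is its bias, and $\psi_i$ lists its decision values. For $j\in T_i$ we have $\theta^{(i)}_j-\sigma^{(i)}_j=y_j\psi_i(j)-1$. The *free* support vectors and the *biactive* indices are
$$
F_i=\{j:0<y_j\beta_i(j)<1\},\qquad B_i=\{j\in T_i\setminus F_i:\psi_i(j)=y_j\}.
$$
Since $\theta_j^{(i)}$ and $\sigma_j^{(i)}$ cannot both be positive, $F_i\cup B_i$ is the set on which both vanish. The set $B_i$ indexes the biactive complementarity pairs, those whose two members are zero.

### 2.2 MPEC preliminaries

For a multiplier $m=(\rho,\zeta,\eta,\tau,\mu)$, let
$$
\ell_m(v)=\rho^\top\theta(v)+\zeta^\top\alpha+\eta^\top(C\mathbf e-\alpha)+\tau^\top\sigma+\mu^\top h(v).
$$
The *pairs* of $m$ are $(\rho_j,\zeta_j)$ and $(\eta_j,\tau_j)$. At $v\in\mathcal F$, we call $m$ *admissible* if each constraint with a nonzero value has multiplier zero. We call it *abnormal* if, in addition, $\nabla\ell_m(v)=0$. This equation reads
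$$
\rho+\tau=0,\qquad y^{(i)\top}\rho^{(i)}=0,\qquad Q^i\rho^{(i)}+\zeta^{(i)}-\eta^{(i)}+\mu_iy^{(i)}=0\quad(i\in[k]), \tag{1}
$$
$$
\mathbf e^\top\eta=0,\qquad \rho^\top Q'\alpha=0. \tag{2}
$$

**Definition 1.** Let $v\in\mathcal F$ with $\gamma>0$.

(a) The *MPEC-LICQ* holds if there is no nonzero abnormal multiplier.

(b) The *generalized MPEC-MFCQ* holds if there is no nonzero abnormal multiplier in which every biactive pair has product zero or two positive entries.

(c) The *relaxed MPEC-MFCQ* holds if there is no nonzero abnormal multiplier in which every biactive pair is nonnegative.

See Ye (2005) and Li et al. (2025) for these notions. Since $\gamma\ge0$ is inactive, the standard (tightened) MPEC-MFCQ coincides with (a). We have (a) $\Rightarrow$ (b) $\Rightarrow$ (c), and (c) implies the property proved in Theorem 20 of Coniglio et al. (2023).

Suppose that $\nabla f(v)=\nabla\ell_m(v)$ for an admissible $m$. Then $v$ is *C-stationary* if the biactive pairs of $m$ have nonnegative products. It is *M-stationary* if they satisfy the sign condition in (b), and *S-stationary* if they satisfy the one in (c).

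## 3 MPEC–MFCQ

The results of this section rest on one observation: an abnormal multiplier with suitable signs annihilates the nonlinear part of the constraints.

**Lemma 2.** *Let $v$ be any point with $\gamma>0$. Suppose that $\nabla\ell_m(v)=0$ and that every pair of $m$ has a nonnegative product. Then:*

(i) *All these products vanish, $Q(\gamma)\rho=0$, and $\ell_m$ is constant on the half-space $\{\gamma>0\}$.*

(ii) *If moreover $\rho,\zeta,\eta,\tau\ge0$, then $m=0$.*

**Proof.** Multiply the last equation of (1) by $\rho^{(i)}$, sum over $i$, and use the first two equations. This gives
$$
\rho^\top Q\rho+\rho^\top\zeta+\tau^\top\eta=0 .
$$
As $Q$ is positive semidefinite, all products vanish and $Q\rho=0$.

Gaussian kernel matrices of distinct points are positive definite. Hence $Q(\gamma)\rho=0$ says that, in each split, the numbers $y_j\rho_j^{(i)}$ sum to zero over each group of coinciding points. This condition does not depend on $\gamma>0$. So $\ell_m$ is affine on the half-space, and its gradient is zero. This proves (i).

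In (ii), equations (1) and (2) give $\rho=\tau=\eta=0$ and $\zeta^{(i)}=-\mu_iy^{(i)}\ge0$. Both labels occur in $T_i$, so $\mu_i=0$ and $\zeta^{(i)}=0$. ∎

Part (ii) is essentially the argument of Coniglio et al. (2023, Theorem 20). Part (i) lets us handle multipliers of either sign.

**Theorem 3.** *Let the data points be distinct, and let $v\in\mathcal F$ with $C,\gamma>0$.*

(i) *The generalized MPEC-MFCQ holds at $v$ if and only if $F_i\ne\emptyset$ for all $i$.*

(ii) *The relaxed MPEC-MFCQ holds at $v$ if and only if the bias vector $u$ is uniquely determined by $(C,\gamma,\alpha)$.*

Nonuniqueness of the bias is a known phenomenon (Burges and Crisp, 2000). The next example shows that Theorem 20 does not extend to any condition in Definition 1.

**Example 4.** Let $k=2$. One fold consists of the points $\pm1,\pm2,\pm4\in\mathbb R$, labelled by their signs, and the other is a disjoint translate of it. Take $C=1/(36\gamma)$ and $u=0$. In each split, put $\alpha_j=C$ at $\pm1,\pm2$ and $\alpha_j=0$ at $\pm4$.

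The decision value at $x$ is $x/3+O(\gamma)$, so the margins $y_j\psi_i(j)$ tend to $1/3$, $2/3$ and $4/3$ as $\gamma\downarrow0$. For small $\gamma$, setting $\sigma_j^{(i)}=\max\{0,1-y_j\psi_i(j)\}$ gives a feasible point with $F_i=B_i=\emptyset$. The bias is not unique, so even the relaxed MPEC-MFCQ fails. This persists under small changes of $(X,C,\gamma)$. The example satisfies both Basic Settings of Coniglio et al. (2023).

The main consequences of a Mangasarian–Fromovitz condition nevertheless remain valid. Define the residual
$$
R(v)=\|h(v)\|+\|\min\{\theta(v),\alpha\}\|+\|\min\{C\mathbf e-\alpha,\sigma\}\|.
$$

**Theorem 5.** *For every data set and every $\bar v\in\mathcal F$ with $\bar\gamma>0$, there is $c>0$ such that*
$$
\operatorname{dist}(v,\mathcal F)\le c\,R(v)\qquad\text{for all } v \text{ near }\bar v.
$$
*If $\bar v$ is a local minimizer of (MPEC-BHO), then it is M-stationary.*

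Lemma 2(i) verifies the generalized pseudonormality condition of Kanzow and Schwartz (2010), who showed that this condition yields an error bound. Appendix A gives a direct proof along their lines.

**Example 6.** The error bound can fail at $\gamma=0$. Let each training set be a translate of $\{-1,0,1\}$, with labels $(1,-1,1)$. Define $v_\varepsilon$ by $C=1$, $\gamma=\varepsilon$ and
$$
\alpha^{(i)}=(\tfrac12-\varepsilon,\,1,\,\tfrac12+\varepsilon),\qquad\sigma^{(i)}=(0,2,0),\qquad u_i=1+\varepsilon .
$$
Then $v_0\in\mathcal F$. Expanding the kernel gives $\theta(v_\varepsilon)=O(\varepsilon^2)$, so $R(v_\varepsilon)=O(\varepsilon^2)$. At a feasible point with $\gamma>0$, uniqueness and symmetry force the two outer entries of $\alpha^{(i)}$ to be equal. Every other feasible point has $\gamma=0$. Hence $\operatorname{dist}(v_\varepsilon,\mathcal F)\ge\varepsilon$.

## 4 MPEC–LICQ

In this section the data points are distinct and $C,\gamma>0$. For $J\subset[N]$, let
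$$
\mathcal H(J)=\{x\in\mathbb R^N:\operatorname{supp}x\subset J,\ \mathbf e^\top x=0\},\qquad\mathcal H=\mathcal H([N]),\qquad\mathcal H_i=\mathcal H(F_i).
$$
Orthogonality in $\mathcal H$ refers to the inner product $\langle x,x'\rangle=C\,x^\top K(\gamma)x'$. If $F_i\neq\emptyset$ and $j\in B_i$, there is a unique vector
$$
w_{ij}\in\mathcal H(F_i\cup\{j\})\quad\text{with}\quad w_{ij}(j)=1,\quad w_{ij}\perp\mathcal H_i .
$$
The following criterion is a coordinate-free version of the tests in Theorems 22–24 of Coniglio et al. (2023).

**Proposition 7.** *The MPEC-LICQ holds at $v\in\mathcal F$ if and only if every $F_i$ is nonempty and the family*
$$
\big(w_{ij}^\top K\beta_i,\ w_{ij}^\top K'\beta_i\big)\in\mathbb R^2,\qquad i\in[k],\ j\in B_i,
$$
*is linearly independent.*

Our main theorem uses part (ii) of their Basic Settings.

**Basic Setting.** At the point under consideration, every split has at least two support vectors of each label.

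**Theorem 8.** *For all $N$ and $l$, there is a Lebesgue null set $\mathcal Z\subset(\mathbb R^l)^N$ with the following property. Let $X\notin\mathcal Z$, let the labels and folds be arbitrary, and let $v$ be any feasible point with $C,\gamma>0$ that satisfies the Basic Setting. Then the MPEC-LICQ holds at $v$ if and only if*

(a) *$F_i\ne\emptyset$ for every $i\in[k]$, and*

(b) *there are no two splits $i\ne i'$ with $\beta_i=\beta_{i'}$ and $B_i\cap B_{i'}\ne\emptyset$.*

Condition (b) is automatic when the splits have different sets of support vectors. Proposition 7 and the S-stationarity theorem of Scheel and Scholtes (2000) therefore give the following.

**Corollary 9.** *In the setting of Theorem 8, suppose that every split has a free support vector and that no two splits have the same set of support vectors. Then the MPEC-LICQ holds at $v$, and $\sum_i|B_i|\le2$. If $v$ is a local minimizer, it is S-stationary with a unique multiplier.*

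Example 4 shows that perturbing the data cannot enforce (a). To see how (b) fails, suppose that the hard-margin classifier trained on all $N$ points has no support vector in $V_1\cup V_2$. Take $C$ equal to its largest dual coefficient. This classifier then solves splits 1 and 2, and the index of that coefficient lies in $B_1\cap B_2$. In leave-one-out validation, this only requires two points that are not support vectors.

Two difficulties arise in proving Theorem 8. The $Nl$ data coordinates may be far fewer than the $\binom N2$ kernel entries, and different splits share most of those entries. Transcendence theory resolves the first difficulty and reduces the question to linear relations among at most three products of linear forms. The disjointness of the validation folds then lets us classify these relations.

## 5 Applications to Scholtes' Relaxation Method

Put $G=(\theta,C\mathbf e-\alpha)$ and $H=(\alpha,\sigma)$. For $t>0$, the relaxation of Scholtes (2001) is
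$$
\min f(v)\quad\text{s.t.}\quad\gamma\ge0,\quad h(v)=0,\quad G(v)\ge0,\quad H(v)\ge0,\quad G_j(v)H_j(v)\le t\ \text{ for all } j. \tag{NLP-$t$}
$$
Corollary 31 of Coniglio et al. (2023) deduces C-stationarity of limit points from a theorem of Hoheisel et al. (2013), which assumes the standard MPEC-MFCQ. Ward et al. (2025) need only the relaxed version. By Example 4, neither hypothesis is automatic. For this problem, neither is needed.

**Theorem 10.** *The following statements hold for every data set.*

(i) *For every $t>0$, the ordinary MFCQ holds at every feasible point of (NLP-$t$) with $\gamma>0$.*

(ii) *Let $t_\nu\downarrow0$, let $v^\nu$ be a KKT point of (NLP-$t_\nu$), and suppose that $v^\nu\to\bar v$ with $\bar\gamma>0$. Then $\bar v$ is C-stationary for (MPEC-BHO).*

## 6 Conclusion and Future Work

For $\gamma>0$, the Gaussian-kernel cross-validation MPEC always has a Lipschitz error bound. For almost all data, and under the Basic Setting, its MPEC-LICQ is decided by two combinatorial conditions.

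Theorem 8 does not cover special data, such as integer-valued features. For these, Proposition 7 remains the test when the points are distinct. We have also not classified feasible points at which a split has a single support vector in one class. Generic second-order conditions for specific validation losses are a natural next question.

## Appendix A. Proofs for Section 3

### Proof of Theorem 3

The multipliers in Definition 1(b) and (c) have nonnegative products in all pairs. Since $Q$ is positive definite, Lemma 2 and (1) give $\rho=\tau=0$. By admissibility, the remaining equation in (1) says that
$$
\mu_i=0\ \text{ if }F_i\neq\emptyset,\qquad \zeta_j^{(i)}=-\mu_iy_j\ \text{ if }\alpha_j^{(i)}=0,\qquad\eta_j^{(i)}=\mu_iy_j\ \text{ if }\alpha_j^{(i)}=C, \tag{3}
$$
with all other entries of $\zeta$ and $\eta$ equal to zero.

If $F_i=\emptyset$, then (3) gives $\mathbf e^\top\eta^{(i)}=\mu_ih_i(v)/C=0$. So (2) holds for any choice of these $\mu_i$. All pair products are zero, and (i) follows.

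For (ii), note that $u_i$ is unique when $F_i\ne\emptyset$. When $F_i=\emptyset$, the feasible values of $u_i$ form the interval defined by
$$
y_j\psi_i(j)\ge1\ \text{ if }\alpha_j^{(i)}=0,\qquad y_j\psi_i(j)\le1\ \text{ if }\alpha_j^{(i)}=C.
$$
Thus $u_i$ can be decreased exactly when no $j\in B_i$ has $(\alpha_j^{(i)},y_j)\in\{(0,1),(C,-1)\}$. This is also the condition for (3) with $\mu_i>0$ to be nonnegative on the biactive pairs. Likewise, $u_i$ can be increased exactly when $\mu_i<0$ is allowed. ∎

### Proof of Theorem 5

Let $\Phi=(\theta,\alpha,C\mathbf e-\alpha,\sigma,h)$, so that $\ell_m=m^\top\Phi$. Let $\Pi$ be the closed set of vectors with nonnegative complementary pairs and last block zero. Then $\operatorname{dist}(\Phi(v),\Pi)\le\sqrt2R(v)$.

If the bound fails, there are $v^\nu\to\bar v$ with
$$
d_\nu:=\operatorname{dist}(v^\nu,\mathcal F)>\nu\operatorname{dist}(\Phi(v^\nu),\Pi).
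$$
Let $(\tilde v^\nu,\pi^\nu)$ minimize
$$
\|\Phi(v)-\pi\|+\frac{\|v-v^\nu\|^2}{\nu d_\nu}\qquad\text{over }\|v-v^\nu\|\le d_\nu,\ \pi\in\Pi .
$$
The minimum is less than $d_\nu/\nu$. Hence $\|\tilde v^\nu-v^\nu\|<d_\nu$, so $\tilde v^\nu$ is infeasible. Also $\tilde v^\nu\to\bar v$ and $\pi^\nu\to\Phi(\bar v)$. Since $\bar\gamma>0$, we have $\Phi(\tilde v^\nu)\ne\pi^\nu$ for large $\nu$.

Let $m^\nu$ be the unit vector in the direction $\Phi(\tilde v^\nu)-\pi^\nu$. Optimality in $v$ gives $\|\nabla\ell_{m^\nu}(\tilde v^\nu)\|\le2/\nu$. Optimality in $\pi$ shows that an entry of $m^\nu$ vanishes whenever the corresponding entry of $\pi^\nu$ is nonzero. It also shows that a pair of $m^\nu$ is nonpositive whenever the corresponding pair of $\pi^\nu$ is zero. So all pair products of $m^\nu$ are nonnegative.

Pass to a subsequence with $m^\nu\to m$. For large $\nu$, the vector $\pi^\nu$ vanishes on $\operatorname{supp}m$. Hence $m^\top\pi^\nu=0$ and $\ell_m(\bar v)=0$. By Lemma 2, $\ell_m$ vanishes on $\{\gamma>0\}$. But for large $\nu$,
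$$
\ell_m(\tilde v^\nu)=m^\top\big(\Phi(\tilde v^\nu)-\pi^\nu\big)=\|\Phi(\tilde v^\nu)-\pi^\nu\|\,m^\top m^\nu>0 .
$$
This contradiction proves the bound.

Every direction $d$ in the MPEC-linearized cone satisfies $R(\bar v+td)=o(t)$ as $t\downarrow0$. By the bound, $d$ is tangent to $\mathcal F$. This is the MPEC Abadie condition, under which local minimizers are M-stationary (Ye, 2005; Flegel and Kanzow, 2005). ∎

## Appendix B. Proofs for Section 4

### Proof of Proposition 7

If some $F_i$ is empty, the MPEC-LICQ fails by Theorem 3. Assume that none is, and consider an admissible solution of (1).

Since $\tau=-\rho$, the vector $\rho^{(i)}$ is supported in $F_i\cup B_i$. Define $x_i(j)=y_j\rho^{(i)}_j$ on $T_i$, and extend by zero. The second equation in (1) says that $x_i\in\mathcal H(F_i\cup B_i)$.

The rows $j\in F_i$ of the third equation read $(Kx_i)(j)=-\mu_i$. They are solvable exactly when $x_i\perp\mathcal H_i$, and they then determine $\mu_i$. The other rows determine $\zeta^{(i)}$ and $\eta^{(i)}$. So admissible solutions of (1) correspond linearly and bijectively to tuples with $x_i\in\operatorname{span}\{w_{ij}:j\in B_i\}$. For each $i$, these spanning vectors are independent.

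Multiplying the third equation by $\alpha^{(i)}$ gives $\mathbf e^\top\eta^{(i)}=x_i^\top K\beta_i$. Thus (2) becomes $\sum_ix_i^\top K\beta_i=\sum_ix_i^\top K'\beta_i=0$. ∎

### Auxiliary results for Theorem 8

From now on, $v\in\mathcal F$ has $C,\gamma>0$, and all $F_i$ are nonempty. We use repeatedly that $y^\top x=0$ for all $x\in\mathcal H(J)$ if and only if $J$ carries at most one label.

**Lemma 11.**

(i) *We have $|F_i|\ge2$, and $\langle\beta_i,x\rangle=y^\top x$ for all $x\in\mathcal H(F_i\cup B_i)$.*

(ii) *Let $\hat T_i=T_i\cup\{j:\psi_i(j)=y_j\}$. If $\operatorname{supp}\beta_i\subset\hat T_{i'}$ and $\operatorname{supp}\beta_{i'}\subset\hat T_i$, then $\beta_i=\beta_{i'}$.*

*In particular, if $\beta_i\ne\beta_{i'}$, then they are not proportional, and $\operatorname{supp}\beta_i$ meets $V_{i'}$ or $\operatorname{supp}\beta_{i'}$ meets $V_i$.*

**Proof.** The entries of $\beta_i$ sum to zero, and exactly those in $F_i$ are nonintegers. So $|F_i|\ne1$. The identity in (i) holds because $\psi_i=y$ on $F_i\cup B_i$.

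Under the hypothesis of (ii), complementarity gives $(\psi_i-y)^\top(\beta_{i'}-\beta_i)\ge0$, term by term. Adding the same inequality with $i$ and $i'$ exchanged gives $\langle\beta_i-\beta_{i'},\beta_i-\beta_{i'}\rangle\le0$. ∎

We now define $\mathcal Z$. A real number is *exponentially algebraic* over $A\subset\mathbb R$ if it is a coordinate of a nonsingular zero of a square system of polynomials in $x_1,\dots,x_n,e^{x_1},\dots,e^{x_n}$ with coefficients in $\mathbb Z[A]$. A tuple is *exponentially algebraically independent* if no entry is exponentially algebraic over the others. Such a tuple is algebraically independent over $\mathbb Q$.

Let $\mathcal Z$ be the set of $X$ whose $Nl$ coordinates are not exponentially algebraically independent. There are countably many systems to consider. By the implicit function theorem, $\mathcal Z$ is covered by countably many graphs of smooth functions of $Nl-1$ coordinates, so it is null. For $X\notin\mathcal Z$, the data points are distinct.

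We use the following consequence of Theorem 1.3 of Bays et al. (2010), applied to the real exponential field. Their theorem rests on the work of Ax (1971). Here $\operatorname{td}$ denotes transcendence degree.

**Theorem 12 (Bays, Kirby and Wilkie).** *If $\lambda$ is a finite, exponentially algebraically independent real tuple, then every finite real tuple $z$ satisfies*
$$
\operatorname{td}\big(\mathbb Q(\lambda,e^z)/\mathbb Q(\lambda)\big)\ \ge\ \dim\operatorname{span}_{\mathbb Q}z-\dim\operatorname{span}_{\mathbb Q(\lambda)}z .
$$

A *derivation* is an additive map $\delta:\mathbb R\to\mathbb R$ satisfying the product rule. Derivations vanish on $\mathbb Q$ and form a real vector space. We apply them entrywise. For $a\in\mathbb R^n$, the vectors $\delta a$ form the space
$$
\{\xi\in\mathbb R^n:\nabla\varphi(a)^\top\xi=0\ \text{ for all }\varphi\in\mathbb Q[x_1,\dots,x_n]\text{ with }\varphi(a)=0\}, \tag{4}
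$$
which has dimension $\operatorname{td}(\mathbb Q(a)/\mathbb Q)$ (Lang, 2002, Chapter VIII, §5).

We regard vectors as linear forms in $N$ indeterminates and write $x\odot x'$ for their product. These polynomials factor uniquely. The products of elements of $\mathcal H$ span a space $\operatorname{Sym}^2\mathcal H$. Its dual is the space of symmetric bilinear forms on $\mathcal H$, through $s(x\odot x')=s(x,x')$.

For a derivation $\delta$, let $s_\delta$ be the form on $\mathcal H$ with matrix $\delta(CK)$. Put
$$
\mathcal N=\{M\in\operatorname{Sym}^2\mathcal H:s_\delta(M)=0\text{ for all }\delta\}.
$$
By finite-dimensional duality, every form that annihilates $\mathcal N$ equals $s_\delta$ for some $\delta$.

**Lemma 13.** *Let $X\notin\mathcal Z$.*

(i) *No nonzero element of $\mathcal N$ is annihilated by both $K$ and $K'$. In particular, $\dim\mathcal N\le2$.*

(ii) *For every derivation $\delta$, and for $g=\beta_i$ or $g=w_{ij}$,*
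$$
\delta g\in\mathcal H_i,\qquad\langle\delta g,x\rangle=-s_\delta(g,x)\quad\text{for all }x\in\mathcal H_i. \tag{5}
$$

(iii) *We have $w_{ij}\odot\beta_i\in\mathcal N$ for all $i$ and all $j\in B_i$.*

**Proof.** (i) Let $\lambda$ list the coordinates of $X$, and let $n_0=\binom N2$. For $j<r$, put $D_{jr}=\|X_j-X_r\|^2$ and $a_{jr}=e^{-\gamma D_{jr}}$. As polynomials in the coordinates, the $D_{jr}$ are linearly independent over $\mathbb R$, because the monomial $X_{j1}X_{r1}$ occurs only in $D_{jr}$.

The numbers $-\gamma D_{jr}$ therefore span a space of dimension $n_0$ over $\mathbb Q$. Over $\mathbb Q(\lambda)$ they span a line, whatever the value of $\gamma>0$. Theorem 12 gives
$$
\operatorname{td}\big(\mathbb Q(\lambda,a)/\mathbb Q(\lambda)\big)\ge n_0-1. \tag{6}
$$

We claim that the vectors $\delta a$, together with $a'=(-D_{jr}a_{jr})$, span $\mathbb R^{n_0}$. This is clear from (4) if $\operatorname{td}(\mathbb Q(a)/\mathbb Q)=n_0$. Otherwise this degree is $n_0-1$, and (4) is a hyperplane with a normal $\omega\neq0$ whose entries lie in $\mathbb Q(a)$. By (6) and additivity of transcendence degree, $\lambda$ is then algebraically independent over $\mathbb Q(a)$. Hence $\sum\omega_{jr}a_{jr}D_{jr}\ne0$, so $a'$ lies outside the hyperplane. This proves the claim.

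Every symmetric form on $\mathcal H$ is represented by a symmetric matrix with zero diagonal, since matrices $\mathbf e b^\top+b\mathbf e^\top$ induce the zero form. By the claim, such a matrix equals $\delta K+tK'$ for some $\delta$ and $t$. Finally, $C\,\delta K=\delta(CK)-(\delta C)K$. So the forms $s_\delta$, $K$ and $K'$ span all symmetric forms, which proves (i).

(ii) and (iii). The entries of $g$ outside $F_i$ are integers, and all its entries sum to zero. Hence $\delta g\in\mathcal H_i$. Apply $\delta$ to the identity in Lemma 11(i), with $x$ rational. By linearity in $x$, we obtain
$$
s_\delta(\beta_i,x)+\langle\delta\beta_i,x\rangle=0\qquad\text{for all }x\in\mathcal H(F_i\cup B_i).
$$
This gives (5) for $\beta_i$. Taking $x=w_{ij}\perp\mathcal H_i$ gives (iii). Applying $\delta$ in the same way to $\langle w_{ij},x\rangle=0$, for $x\in\mathcal H_i$, gives (5) for $w_{ij}$. ∎

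The next lemma rules out a dependence among three different classifiers.

**Lemma 14.** *Let $X\notin\mathcal Z$, and let the Basic Setting hold. Suppose that three splits, numbered $1,2,3$, have pairwise distinct vectors $\beta_i$. Let $j_i\in B_i$ and $w_i=w_{ij_i}$. Then the products $M_i=w_i\odot\beta_i$, $i=1,2,3$, do not form a minimal linearly dependent family.*

**Proof.** Suppose that they do, so that
$$
c_1M_1+c_2M_2+c_3M_3=0,\qquad c_1c_2c_3\ne0. \tag{7}
$$
By Lemma 13, any two of the $M_i$ form a basis of $\mathcal N$. So every form annihilating them is some $s_\delta$. By (7), a linear factor of two of the $M_i$ also divides the third.

*Case 1: the $M_i$ have no common linear factor.*

The vectors $w_i$ and $\beta_i$ are not proportional. Otherwise $\beta_i\perp\mathcal H_i$, so $F_i$ would carry one label by Lemma 11(i). Then $\operatorname{supp}\beta_i\subset F_i\cup\{j_i\}$ would contradict the Basic Setting.

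Thus $L_i=\operatorname{span}\{w_i,\beta_i\}$ is a plane, and it is the range of the symmetric matrix of $M_i$. By (7), any two of these planes have the same sum $L$. Moreover $\dim L\le3$, since otherwise $c_1M_1+c_2M_2$ would have rank four.

By Lemma 11, at least two of $V_1,V_2,V_3$ contain an index at which $L$ does not vanish identically. After renumbering, let these indices be $p\in V_1$ and $q\in V_2$. Since $L_i$ vanishes on $V_i$, we obtain
$$
\dim L=3,\qquad L_1=\{x\in L:x(p)=0\},\qquad L_2=\{x\in L:x(q)=0\}.
$$
In particular, the three planes are distinct.

We claim that no factor $g$ of $M_i$ lies in $L_{i'}$ for $i'\ne i$. Suppose one does, and let $i''$ be the third index. Modulo $g$, the product $M_{i'}$ is a nonzero multiple of the square of an element of $L_{i'}$. By (7), $M_{i''}$ is a nonzero multiple of the same square. Both factors of $M_{i''}$ then lie in $L_{i'}$, so $L_{i''}=L_{i'}$, which is false. The claim follows, and it shows that
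$$
w_3(p),\ w_3(q),\ \beta_3(p),\ \beta_3(q)\ \text{ are all nonzero.} \tag{8}
$$

The form $s(x,x')=x(p)x'(q)+x(q)x'(p)$ annihilates $M_1$ and $M_2$. Hence $s(M_3)=0$, and $s=s_\delta$ for some $\delta$. Since $p\in V_1$ and $q\in V_2$, equation (5) gives $\delta w_i=\delta\beta_i=0$ for $i=1,2$. Applying $\delta$ to (7) therefore yields
$$
\delta w_3\odot\beta_3+w_3\odot\delta\beta_3=\kappa M_3+\kappa'M_1
$$
for some real $\kappa,\kappa'$.

Reduce this identity modulo $L_3$. By the claim, $\kappa'=0$. Unique factorization now gives $\delta w_3\in\mathbb Rw_3$ and $\delta\beta_3\in\mathbb R\beta_3$. As $w_3\notin\mathcal H_3$, we get $\delta w_3=0$. By (5),
$$
w_3(p)x(q)+w_3(q)x(p)=0\qquad\text{for all }x\in\mathcal H_3. \tag{9}
$$

By (8), both $p$ and $q$ lie in $F_3\cup\{j_3\}$, so we may assume $p\in F_3$. If $F_3$ contained an index $o\notin\{p,q\}$, then $x=e_p-e_o$ in (9) would contradict (8). Hence $F_3=\{p,q\}$, and (9) gives $w_3(p)=w_3(q)$.

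By the Basic Setting, $\beta_3$ has at least four nonzero entries, so $\beta_3\notin\mathcal H_3$. Thus $\delta\beta_3=0$, and (5) gives $\beta_3(p)=\beta_3(q)$. Then $s(M_3)=2w_3(p)\beta_3(p)\ne0$, a contradiction.

*Case 2: the $M_i$ have a common linear factor $z$.*

At most one $\beta_i$ is proportional to $z$, so we may assume $w_1,w_2\in\mathbb Rz$. Then $\mathcal N=z\odot W$, where $W=\operatorname{span}\{\beta_1,\beta_2\}$ is a plane. Let $P_i$ be the orthogonal projection of $\mathcal H$ onto $\mathcal H_i$.

Given $\xi\in\mathcal H$ with $\xi\perp W$, choose a symmetric form $s$ with $s(z,\cdot)=\langle\xi,\cdot\rangle$. It annihilates $\mathcal N$, so $s=s_\delta$ for some $\delta$. For each $i$, one of $w_i,\beta_i$ equals $t_iz$ with $t_i\ne0$. Equation (5) gives $(\delta t_i)z+t_i\delta z=-t_iP_i\xi$. Consequently,
$$
(P_i-P_{i'})\xi\in\mathbb Rz\qquad\text{for all }\xi\perp W\text{ and }i,i'\in\{1,2,3\}. \tag{10}
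$$

*Case 2a: $\beta_3\in\mathbb Rz$.* Here (7) gives $w_3\in W$. Also $\operatorname{supp}\beta_3\subset F_i\cup\{j_i\}$ for $i=1,2$. Hence $F_1$ carries both labels, by the Basic Setting, and there is an index $o\in F_1\cap F_3$.

Since $\beta_3$ is proportional to $w_1$, it is orthogonal to $\mathcal H_1$. So $\psi_3$ is constant on $F_1$, and some $r\in F_1$ has $\psi_3(r)\ne y_r$. In particular, $r\notin F_3\cup\{j_3\}$.

The vector $x=e_r-e_o$ lies in $\mathcal H_1$ and is orthogonal to $z$. Pairing (10) with $x$ shows that $g=x-P_3x$ lies in $W$. Since $g(r)=1$ and $w_3(r)=0$, the vectors $g$ and $w_3$ form a basis of $W$. Therefore $W\perp\mathcal H_3$, and every vector of $W$ is supported in $F_3\cup\{r,j_3\}$.

As $F_3\subset F_1\cup B_1$ and $\beta_1\perp\mathcal H_3$, Lemma 11(i) shows that $F_3$ carries one label. The Basic Setting then forces $r$ and $j_3$ to be support vectors of both splits 1 and 2. Hence $F_3\cup\{r,j_3\}\subset T_1\cap T_2$. Lemma 11(ii) gives $\beta_1=\beta_2$, a contradiction.

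*Case 2b: $w_3\in\mathbb Rz$.* Now (7) gives $\sum_i c_i'\beta_i=0$ with all $c_i'\ne0$. By Lemma 11(i), $\langle z,\beta_i\rangle=y^\top z$ for each $i$. This number is nonzero. Otherwise $K$ would annihilate the two-dimensional space $\mathcal N$, contrary to Lemma 13(i).

It follows that $\sum_i c_i'=0$, so the three $\beta_i$ lie on an affine line. After renumbering, $\beta_3$ is a strict convex combination of $\beta_1$ and $\beta_2$. Consequently,
$$
F_1\cup F_2\subset F_3,\qquad\beta_1-\beta_2\in\mathcal H_3,\qquad\operatorname{supp}\beta_3=\operatorname{supp}\beta_1\cup\operatorname{supp}\beta_2 .
$$
By Lemma 11, $\operatorname{supp}\beta_3$ contains some $p\in V_1$ and some $q\in V_2$. These indices are distinct. Both lie in $F_3$, because $\beta_1$ and $\beta_2$ differ there.

For $i=1,2$, let $U_i$ be the orthogonal complement of $\mathcal H_i$ in $\mathcal H_3$. Its dimension is $|F_3\setminus F_i|$. Since $z\perp\mathcal H_3$, pairing (10) with elements of $U_i$ gives $U_i\subset W$. By Lemma 11(i), $U_i$ contains $\beta_i-\beta_3$, which is a nonzero multiple of $\beta_1-\beta_2$.

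Suppose that $U_1=W$. Then $\beta_1\perp\mathcal H_1$, so $F_1$ carries one label, and $\operatorname{supp}\beta_1\subset F_3$. Thus $F_3\setminus F_1$ contains $p$ and two support vectors of split 1 with the other label. This contradicts $\dim U_1=2$. The same argument applies to $U_2$.

Hence $U_1=U_2=\mathbb R(\beta_1-\beta_2)$. It follows that $F_1=F_2$ and $|F_3\setminus F_1|=1$. But $F_3\setminus F_1$ then contains both $p$ and $q$, a contradiction. ∎

### Proof of Theorem 8

Condition (a) is necessary by Proposition 7. Suppose that (a) holds and (b) fails, with $\beta_i=\beta_{i'}$ and $j\in B_i\cap B_{i'}$. Then $F_i=F_{i'}$ and $w_{ij}=w_{i'j}$. Two members of the family in Proposition 7 coincide, so the MPEC-LICQ fails.

Conversely, suppose that (a) holds and the MPEC-LICQ fails. By Proposition 7, a nontrivial combination of the products $w_{ij}\odot\beta_i$ is annihilated by $K$ and $K'$. By Lemma 13, this combination is zero.

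Choose a minimal dependent subfamily of these products. They are nonzero and lie in $\mathcal N$, so the subfamily has two or three members. If it has three, Lemma 14 shows that two of them have the same vector $\beta$. Numbering the members, whose splits need not be distinct, we can write the relation as
$$
(c_1w_1+c_2w_2)\odot\beta_1+c_3\,w_3\odot\beta_3=0,\qquad c_3\ne0 .
$$
Here either the term $c_2w_2$ is absent, or $\beta_2=\beta_1$. In the latter case $\psi_2=\psi_1$, because a free support vector determines the bias. In both cases, $x=c_1w_1+c_2w_2$ is supported in $\hat T_1$.

By unique factorization, either $\beta_3$ is proportional to $\beta_1$, or $\beta_3$ is proportional to $x$ and $\beta_1$ to $w_3$. In either case, Lemma 11(ii) gives $\beta_3=\beta_1$.

All members therefore have the same free set $F$, and $x+c_3w_3=0$. Outside $F$, each $w$ is nonzero only at its own biactive index. So the biactive index of the member numbered 3 is also that of another member. These two members belong to different splits, and (b) fails. ∎

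## Appendix C. Proofs for Section 5

### Proof of Theorem 10

At a feasible point of (NLP-$t$), let $a_j,b_j,d_j\ge0$ be multipliers for $G_j\ge0$, $H_j\ge0$ and $G_jH_j\le t$ that satisfy complementary slackness. Together with a multiplier $\mu$ for $h$, they define $m$ through the pairs
$$
(m_j^G,m_j^H)=(a_j-d_jH_j,\ b_j-d_jG_j).
$$
If $d_j=0$, both entries are nonnegative. If $d_j>0$, then $G_j,H_j>0$ and both entries are negative. Hence:

- every pair has a nonnegative product, and $G_jm_j^G=H_jm_j^H$;
- a positive entry of a pair belongs to a constraint with value zero;
- a negative entry of a pair belongs to a constraint with positive value.

(i) A combination violating the MFCQ gives $\nabla\ell_m(v)=0$. By Lemma 2(i), all pair products vanish, so $d=0$. Lemma 2(ii) then gives $m=0$. Hence $a=b=0$ and $\mu=0$, so the combination is trivial.

(ii) Clearly $\bar v\in\mathcal F$. For large $\nu$, the constraint $\gamma\ge0$ is inactive. The KKT conditions then give $\nabla f(v^\nu)=\nabla\ell_{m^\nu}(v^\nu)$, with $m^\nu$ as above. By the first listed property and complementarity at $\bar v$, every limit of positive multiples of the $m^\nu$ is admissible at $\bar v$ and has nonnegative pair products. It therefore suffices to show that $(m^\nu)$ is bounded.

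Suppose not. Along a subsequence, $\|m^\nu\|\to\infty$ and $m^\nu/\|m^\nu\|\to m\ne0$. Then $\nabla\ell_m(\bar v)=0$ and $\ell_m(\bar v)=0$. By Lemma 2(i), $\ell_m(v^\nu)=0$ for large $\nu$.

For large $\nu$, every nonzero entry of $m$ has the sign of the corresponding entry of $m^\nu$. In the sum $\ell_m(v^\nu)$, the term $\mu^\top h$ vanishes, positive pair entries contribute zero, and negative pair entries contribute negative terms. So no pair entry of $m$ is negative. Lemma 2(ii) gives $m=0$, a contradiction. ∎
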